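# On the Optimal Convergence of Coordinate-Wise Adaptive Attacks for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Most gradient-based adversarial attacks share one template: form a momentum term, give each coordinate a non-negative step-size, and clip to a box. For non-smooth convex losses, the best known guarantee for this template is an $O(\sqrt T)$ regret bound, which is commonly described as optimal. We show that on a fixed loss the template can do exponentially better, and we determine its limit. For convex Lipschitz losses in dimension $d$, we give a step-size rule that reaches accuracy $\delta$ in $O(d^2\log(1/\delta))$ iterations without momentum. With heavy-ball or MI-FGSM momentum bounded by a constant below one, it needs $O(d^2\log^2(1/\delta))$ iterations and has regret $O(d^2\log^2T)$. We then prove a lower bound for all step-size rules, including randomized rules with unlimited computation. For large $d$ and $\delta\le d^{-4}$, it matches the upper bound up to a constant without momentum, and up to logarithms with such momentum. In this range, coordinate-wise step-sizes cost one factor of $d$ relative to unrestricted first-order methods. The results concern iteration counts: the rule uses loss values and maintains a cutting-plane model.

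## Introduction

An $L_\infty$ adversarial attack minimizes a loss over a box around a clean input. BIM (Kurakin, Goodfellow, and Bengio 2017) and PGD (Madry et al. 2018) follow the sign of the gradient. MI-FGSM (Dong et al. 2018) follows the sign of a momentum buffer. With one step-size shared by all coordinates, sign updates can fail on simple convex losses (Karimireddy et al. 2019; Parshakova et al. 2026).

The usual remedy gives every coordinate its own step-size. Long et al. (2024) combine an AdaGrad-type step-size with non-monotone heavy-ball momentum, and prove $O(\sqrt T)$ regret for the resulting attack, AdaMSI-FGM. Tao et al. (2026) obtain the corresponding $O(1/\sqrt T)$ rate with decreasing coordinate-wise steps. These orders are optimal when the loss may change at every iteration. An attack on a given model and input has a fixed loss, however. For a fixed convex loss, cutting-plane methods need only $O(d\log(1/\delta))$ gradients.

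Cutting-plane methods jump to arbitrary points. An adaptive attack can push a coordinate only in the direction that its gradient or momentum prescribes. Two questions follow. (1) Can a better step-size rule take these attacks beyond $O(1/\sqrt T)$? (2) What is the best that any rule can achieve? Our answers rest on two observations.

**A coordinate-wise method can reach any proposed point or refute it.** If the gradient says that a target may be better than the iterate, then at least one coordinate is allowed to move to its target value. Otherwise the gradient gives a valid cut through the target. Without momentum, each cut therefore costs at most $d$ moves.

**A convex loss can charge order $d$ moves for each useful query.** It can hide its informative part behind an error-correcting code whose violations are reported one coordinate at a time.

The contributions are as follows. All concern convex Lipschitz losses on a box.

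- We give a step-size rule with complexity $O(d^2\log(1/\delta))$ without momentum. The complexity is $O(d^2\log^2(1/\delta))$ for any heavy-ball or MI-FGSM momentum schedule bounded by a constant below one. The regret is polylogarithmic in $T$.
- For large $d$ and $\delta\le d^{-4}$, every randomized rule needs $\Omega(d^2\log(1/\delta))$ iterations without momentum. Momentum bounded by a constant below one lowers this bound by at most a factor $O(\log d)$.
- In the same range, block-diagonal preconditioners with blocks of size $b$ and no momentum have complexity $\Theta(d^2b^{-1}\log(1/\delta))$.
- With the default undamped momentum of MI-FGSM, every step-size rule needs $\Omega(1/\delta)$ iterations to reach a $\delta$-optimal iterate, already for $d=2$.

## Related Work

After translating by the clean input and dividing by the perturbation budget, the attack problem is

$$\min f(\boldsymbol x),\qquad \boldsymbol x\in\mathcal X=[-1,1]^d. \tag{1}$$

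**Preliminaries.** Let $\boldsymbol x^*$ be a minimizer and $f^*=f(\boldsymbol x^*)$. A point of $\mathcal X$ is $\delta$-optimal if its loss is at most $f^*+\delta$. We write $\boldsymbol g_t$ for the subgradient at $\boldsymbol x_t$, $x_{t,i}$ for a coordinate of $\boldsymbol x_t$, and $D_{t,i}$ for a diagonal entry of $\boldsymbol D_t$. Clip denotes projection onto $\mathcal X$, and $a^+=\max\{a,0\}$.

### Sign-Based and Adaptive Methods

Starting from $\boldsymbol m_0=\boldsymbol 0$ and $\boldsymbol x_0=\boldsymbol x_1\in\mathcal X$, consider

$$\begin{aligned}\boldsymbol m_t&=\boldsymbol M_t\boldsymbol m_{t-1}+w_t\boldsymbol g_t,\\ \boldsymbol x_{t+1}&=\mathrm{Clip}\{\boldsymbol x_t-\boldsymbol D_t\boldsymbol m_t+\boldsymbol B_t(\boldsymbol x_t-\boldsymbol x_{t-1})\}.\end{aligned}\tag{2}$$

The step-size $\boldsymbol D_t$ is a non-negative diagonal matrix. The momentum parameters $\boldsymbol M_t,\boldsymbol B_t$ are diagonal with entries in $[0,\rho]$, where $\rho<1$. The weight satisfies $w_t\ge1-\rho$ and $\|w_t\boldsymbol g_t\|_1\le1$. We call (2) *buffer type* if $\boldsymbol B_t\equiv\boldsymbol 0$, and *heavy-ball type* if $\boldsymbol M_t\equiv\boldsymbol 0$.

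BIM, PGD and AdaGrad (Duchi, Hazan, and Singer 2011) have $\rho=0$. Adam (Kingma and Ba 2015) is of buffer type. So is MI-FGSM with decay factor $\mu<1$: take $\boldsymbol M_t=\mu\boldsymbol I$, $w_t=1/\|\boldsymbol g_t\|_1$ and $D_{t,i}=\alpha/|m_{t,i}|$. AdaMSI-FGM is of heavy-ball type. When $\|\boldsymbol g_t\|_1\le1$, its momentum parameter is bounded by a constant below one from the second iteration on.

The non-smooth convex analyses of adaptive methods give regret of order $\sqrt T$, up to logarithms (Reddi, Kale, and Kumar 2018; Alacaoglu et al. 2020; Long et al. 2024). Lai, Lin, and Zhang (2026) show that Muon, the matrix form of signed momentum, can fail for every fixed momentum parameter even with history-dependent scalar step-sizes. For smooth strongly convex losses, Kunstner et al. (2023) use cutting planes in the space of step-sizes to compete with the best fixed diagonal preconditioner. Their rate depends on a condition number. Ours requires neither smoothness nor strong convexity.

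### Cutting Planes and Lower Bounds

The center-of-gravity method (Levin 1965; Newman 1965) attains the optimal high-accuracy complexity $\Theta(d\log(1/\delta))$ of first-order methods (Nemirovski and Yudin 1983). Cutting planes are also known to tolerate inexact subgradients (Gladin et al. 2020). Our upper bound implements this classical method inside (2).

Our lower bound builds on the nested cubes of Nemirovski and Yudin. Randomized versions appear in Braun, Guzmán, and Pokutta (2017) and, with random offsets, in arXiv:2612.37288. Hiding a hard function behind a maximum with a linear-constraint penalty is the device used by Marsden et al. (2022) for memory lower bounds. Limiting movement through sparse gradients is familiar from zero-chain arguments (Carmon et al. 2020). In our setting memory is unlimited, the penalty is known to the algorithm, and the cost of movement recurs at every scale.

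## Methodology

We leave the momentum parameters and weights as they are and choose only $\boldsymbol D_t$. The momentum parameters and weights may depend on the history in any way, provided their values at time $t$ are known when $\boldsymbol D_t$ is chosen.

### Adaptation of Step-Size

For $s>0$, define the memory length

$$H(s)=\min\{H\in\mathbb N:\ H\ge1,\ \rho^H\le(1-\rho)^2s\}. \tag{3}$$

Thus $H(s)=1$ if $\rho=0$, and $H(s)=O(\log(2/s))$ for fixed $\rho\in(0,1)$ and $s\le1$.

Fix a target $\boldsymbol c\in\mathcal X$ and a tolerance $\gamma>0$. Put $\boldsymbol r_t=\boldsymbol x_t-\boldsymbol c$ and $H=H(\gamma/2)$. Iteration $t$ is *cutting* if

$$\langle\boldsymbol g_t,\boldsymbol r_t\rangle\le\gamma. \tag{4}$$

*Steering towards $\boldsymbol c$* means choosing the step-sizes as follows. All unspecified entries of $\boldsymbol D_t$ are zero.

**Buffer type.** For every $i$ with $m_{t,i}r_{t,i}>0$, set $D_{t,i}=r_{t,i}/m_{t,i}$. In MI-FGSM, this is a sign step of length $|r_{t,i}|$.

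**Heavy-ball type.** Use $\boldsymbol D_t=\boldsymbol 0$ for the first $H$ iterations. Afterwards let $\boldsymbol p_t=\boldsymbol B_t(\boldsymbol x_t-\boldsymbol x_{t-1})$, and *push* every $i$ with $g_{t,i}r_{t,i}>0$ and $|r_{t,i}|>\gamma$ by setting

$$D_{t,i}=\frac{(1-\rho)r_{t,i}+p_{t,i}}{m_{t,i}}. \tag{5}$$

### Adaptation of Target

The targets are centroids of a shrinking convex body, as summarized in Algorithm 1.

> **Algorithm 1: Step-sizes by steering and cutting**
>
> **Input:** $\delta\in(0,1)$. Set $\gamma=\delta/4$, $N=\lceil3d\ln(4/\delta)\rceil$ and $\mathcal K=\mathcal X$.
>
> 1. Repeat $N$ times:
>    - Let $\boldsymbol c$ be the centroid of $\mathcal K$.
>    - Run (2), steering towards $\boldsymbol c$, through the first cutting iteration $t$.
>    - Record $\boldsymbol x_t$ and replace $\mathcal K$ by $\{\boldsymbol z\in\mathcal K:\langle\boldsymbol g_t,\boldsymbol z-\boldsymbol c\rangle\le0\}$.
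> 2. From then on, steer towards a recorded point of least loss.

## Convergence Analysis

**Assumption 1.** The loss $f$ is convex on $\mathcal X$. At $\boldsymbol x$, the oracle returns $f(\boldsymbol x)$ and a subgradient $\boldsymbol g(\boldsymbol x)$ that depends only on $\boldsymbol x$ and satisfies $\|\boldsymbol g(\boldsymbol x)\|_1\le1$.

The choice of subgradient is part of the instance. We use two published results.

**Lemma 1** (Grünbaum 1960). *A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

**Lemma 2** (Kashin 1977). *There is an absolute constant $\kappa\in(0,1]$ such that, for every $n$, some $\boldsymbol A_0\in\mathbb R^{2n\times n}$ with orthonormal columns satisfies $\|\boldsymbol A_0\boldsymbol u\|_1\ge\kappa\sqrt n\|\boldsymbol u\|_2$ for all $\boldsymbol u$.*

The next lemma bounds the cost of one cut.

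**Lemma 3.** *Let Assumption 1 hold, and let (2) be of buffer type or heavy-ball type. Starting at any iteration, steering towards a fixed target uses only non-negative step-sizes and produces at most $(d+1)H$ non-cutting iterations.*

*Proof.* By (3), $2\rho^H\le(1-\rho)^2\gamma$. Also $\|\boldsymbol m_t\|_1\le1/(1-\rho)$ for all $t$.

*Buffer type.* The step-sizes are non-negative by definition. A coordinate that moves lands on its target value and never moves again. The iterations therefore split into at most $d+1$ runs, in each of which the position is constant. Either all iterations of a run are cutting or none is.

Suppose that $t$ is the $H$-th iteration of a non-cutting run. The last $H$ gradients are equal, so

$$m_{t,i}=a_ig_{t,i}+e_i,\qquad a_i\ge1-\rho,\qquad \|\boldsymbol e\|_1\le\frac{\rho^H}{1-\rho}.$$

For $I=\{i:g_{t,i}r_{t,i}>0\}$, the failure of (4) gives

$$\sum_{i\in I}m_{t,i}r_{t,i}>(1-\rho)\gamma-\frac{2\rho^H}{1-\rho}\ge0.$$

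Hence some coordinate moves, and the run ends at $t$. This proves the bound.

*Heavy-ball type.* Clipping does not enlarge a displacement. Thus, after the first $H$ iterations, a coordinate that has not yet been pushed satisfies $|p_{t,i}|\le2\rho^H\le(1-\rho)\gamma$. At its first push, (5) is non-negative and gives $r_{t+1,i}=\rho r_{t,i}$.

Now suppose that $r_{t+1,i}=\theta r_{t,i}$ with $\theta\in[\rho,1]$. Then $p_{t+1,i}$ is zero or points towards $c_i$, and

$$|p_{t+1,i}|\le\rho(1-\theta)|r_{t,i}|\le(1-\rho)|r_{t+1,i}|.$$

A push at time $t+1$ therefore has a non-negative step-size and multiplies the residual by $\rho$. Without a push, the residual is multiplied by a factor in $[\rho,1]$. In both cases the new coordinate lies between the old one and $c_i$, so clipping is inactive.

By induction, the residual never grows after the first push. After $H$ pushes it is at most $2\rho^H\le\gamma$, so no coordinate is pushed more than $H$ times. Since $\|\boldsymbol g_t\|_1\le1$, every non-cutting iteration has a coordinate with $g_{t,i}r_{t,i}>0$ and $|r_{t,i}|>\gamma$. Each such iteration after the first $H$ therefore contains a push, and there are at most $H+dH$ in total. ∎

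**Theorem 1.** *Let Assumption 1 hold, and let (2) be of buffer type or heavy-ball type, with arbitrary admissible momentum parameters and weights. Under Algorithm 1, all but at most*

$$(N+1)(d+2)H(\delta/8)=O\big(d^2H(\delta/8)\log(4/\delta)\big)$$

*of the iterates are $\delta$-optimal.*

*Proof.* We first show that some recorded point has error at most $3\delta/4$. This is clear if a recorded gradient is zero. Otherwise Lemma 1 shows that the final body $\mathcal K$ has relative volume at most $(1-1/e)^N<(\delta/4)^d$ in $\mathcal X$.

The set $\boldsymbol x^*+\frac\delta4(\mathcal X-\boldsymbol x^*)\subseteq\mathcal X$ has relative volume $(\delta/4)^d$, so one of its points $\boldsymbol z$ is removed by a cut. If that cut is made at time $t$ with target $\boldsymbol c$, then

$$f(\boldsymbol x_t)-f^*\le\langle\boldsymbol g_t,\boldsymbol x_t-\boldsymbol c\rangle+\langle\boldsymbol g_t,\boldsymbol c-\boldsymbol z\rangle+\langle\boldsymbol g_t,\boldsymbol z-\boldsymbol x^*\rangle\le\frac\delta4+0+\frac\delta2.$$

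The final target $\boldsymbol c$ thus has error at most $3\delta/4$. At every cutting iteration for this target, convexity gives $f(\boldsymbol x_t)\le f(\boldsymbol c)+\gamma\le f^*+\delta$.

By Lemma 3, each of the first $N$ rounds lasts at most $(d+1)H+1$ iterations. The last stage has at most $(d+1)H$ non-cutting iterations. Here $H=H(\delta/8)$, which gives the stated count. ∎

**Corollary 1.** *In the setting of Theorem 1, there is a step-size rule such that, for all $T\ge2$,*

$$\sum_{t=1}^T[f(\boldsymbol x_t)-f^*]=\begin{cases}O(d^2\log T),&\rho=0,\\ O(d^2\log^2T),&\rho\in(0,1)\text{ fixed}.\end{cases}$$

*Proof.* For $k\ge1$, run Algorithm 1 afresh with $\delta=2^{-2^k}$ during the iterations $2^{2^{k-1}}<t\le2^{2^k}$. Lemma 3, and hence Theorem 1, applies from any starting iteration. The $\delta$-optimal iterates of an epoch contribute at most $1$ in total, and each other iterate contributes at most $2$. An epoch therefore contributes $O(d^22^k)$ if $\rho=0$, and $O(d^24^k)$ otherwise. Sum over the epochs with $2^k<2\log_2T$. ∎

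The next theorem shows that the factor $d^2$ is necessary. A *method* may choose $\boldsymbol x_1$ and all parameters in (2) as arbitrary randomized functions of the observed values and subgradients. It may use both kinds of momentum at once, and it may output any point of $\mathcal X$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $H=H(d^{-3})$ and $q=\min\{d,\delta^{-1/4}\}$, and suppose that $q\ge CH$. For every method of the form (2) that makes*

$$T\le\frac{c\,d\,q\log(1/\delta)}{H}$$

*iterations, there is a piecewise-linear instance satisfying Assumption 1 on which its output is $\delta$-optimal with probability at most $1/4$.*

See the appendix for the proofs of this theorem and of the following consequence of the two constructions.

**Corollary 2.** *Let $d$ exceed an absolute constant, let $\delta\le d^{-4}$, and let $b$ divide $d$. Consider the updates $\boldsymbol x_{t+1}=\mathrm{Clip}\{\boldsymbol x_t-\boldsymbol D_t\boldsymbol g_t\}$, where $\boldsymbol D_t$ is positive semidefinite and block-diagonal with consecutive blocks of size $b$. Under Assumption 1, the optimal worst-case number of iterations is*

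$$\Theta\Big(\frac{d^2}{b}\log\frac1\delta\Big).$$

*This holds both for deterministic rules and for randomized rules that succeed with probability at least $1/2$.*

Theorem 1 does not extend to $\mu=1$, the default setting of MI-FGSM.

**Proposition 1.** *Let $d=2$ and $0<\delta\le1/16$. There is an instance satisfying Assumption 1 on which MI-FGSM with $\mu=1$, started at the origin, has error at least $2\delta$ at every $t\le1/(32\delta)$. This holds for all non-negative coordinate-wise step-sizes.*

*Proof.* Take

$$f(\boldsymbol z)=\frac{z_2}4+\max\Big\{\frac{z_1+2z_2+1/2}{4},\,-2\delta z_1\Big\},$$

and let the oracle return the gradient of an active piece. The minimum is $-1/4-2\delta$, attained at $(1,-1)$. Every point with $z_1\le0$ has error at least $2\delta$.

The normalized gradient at the origin has first coordinate $1/4$. Every normalized gradient has first coordinate at least $-8\delta$. Hence $m_{t,1}\ge1/4-8\delta(t-1)\ge0$ in the stated range, and the first coordinate of the iterate never increases. ∎

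These results have several implications.

- For $\rho=0$, large $d$ and $\delta\le d^{-4}$, the complexity of coordinate-wise step-sizes is $\Theta(d^2\log(1/\delta))$. Linear convergence is possible with no condition number, and it is slower than unrestricted cutting planes by a factor of order $d$.
- For fixed $\rho\in(0,1)$, large $d$ and $\delta\le d^{-4}$, either type has complexity between $\Omega(d^2\log(1/\delta)/\log d)$ and $O(d^2\log^2(1/\delta))$. Both bounds hold for every admissible momentum schedule, whether constant, monotone or adaptive.
- The $\sqrt T$ in existing regret bounds is not forced by the form of the update. Changing the step-size rule alone makes the regret polylogarithmic in $T$.

## Discussion

Algorithm 1 is not proposed as a practical attack, and no experiments are reported. It uses loss values, allows zero and non-monotone step-sizes, and computes centroids. Its guarantee overtakes the usual ones only after roughly $d^2$ iterations. Theorem 2 shows that, up to logarithms, no rule with momentum bounded away from one reaches accuracy $d^{-4}$ sooner.

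The lower bound uses a non-smooth loss whose oracle returns the gradient of one active piece. It does not cover smooth losses or gradients evaluated at look-ahead points. It also weakens as the memory length $H$ grows. Whether adaptive momentum with very long memory can remove the extra factor $d$ remains open, as do the exact logarithmic factors for $\rho>0$.

## Conclusion

We have determined the high-accuracy iteration complexity of coordinate-wise adaptive attacks on convex Lipschitz losses. It is $\Theta(d^2\log(1/\delta))$ without momentum, and the same up to logarithms with heavy-ball or buffer momentum bounded by a constant below one. These updates can converge far faster than $O(1/\sqrt T)$, but they remain a factor of the dimension behind unrestricted first-order methods.

## Appendix

### The Hard Instances

Set

$$n=\lfloor q/5\rfloor,\qquad L=\lfloor\log_{128}(\delta^{-1/4}/4)\rfloor,\qquad\lambda=n^{-2}.$$

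By taking $C$ large, we may assume that $n$ exceeds any required absolute constant, that $\lfloor n/1000\rfloor\ge2H+1$, and that $L=\Omega(\log(1/\delta))$.

**The code.** Let $\boldsymbol A$ consist of $R=\lfloor(d-n)/(4n)\rfloor\ge1$ stacked copies of the matrix in Lemma 2. It has $J=2nR\ge d/5$ rows, each of Euclidean norm at most one. Put $W=\lfloor\kappa^2J/8\rfloor=\Omega(d)$.

A set $S$ of at most $W$ row indices contains all copies of at most $\kappa^2n/4$ rows of $\boldsymbol A_0$. By Cauchy–Schwarz, these rows contribute at most $\frac\kappa2\sqrt n\|\boldsymbol u\|_2$ to $\|\boldsymbol A_0\boldsymbol u\|_1$. The other rows, of which there are at most $2n$, contribute at least that much. Therefore

$$\|\boldsymbol u\|_\infty\le\|\boldsymbol u\|_2\le\frac{4\sqrt n}\kappa\max_{j\notin S}|(\boldsymbol A\boldsymbol u)_j|\qquad\text{whenever }|S|\le W. \tag{6}$$

Split the first $n+2J\le d$ coordinates of $\boldsymbol x$ into $\boldsymbol u\in\mathbb R^n$ and $\boldsymbol y,\boldsymbol y'\in\mathbb R^J$. The loss ignores the remaining coordinates. Define

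$$P(\boldsymbol x)=\max\{\|\boldsymbol y-\boldsymbol A\boldsymbol u\|_\infty,\ \|\boldsymbol y'+\boldsymbol A\boldsymbol u\|_\infty\}.$$

**The hidden centers.** Let $s_\ell=32^{1-\ell}/(2\sqrt n)$ for $\ell\ge1$. Draw independent $\boldsymbol\theta_1,\dots,\boldsymbol\theta_L$ uniformly from $\{1/n,2/n,\dots,1\}^n$. Set $\boldsymbol c_0=\boldsymbol 0$ and $\boldsymbol c_\ell=\boldsymbol c_{\ell-1}+s_\ell\boldsymbol\theta_\ell$. Then

$$\|\boldsymbol c_k-\boldsymbol c_\ell\|_\infty\le2s_{\ell+1}\qquad(k\ge\ell). \tag{7}$$

**The loss.** For $0\le\ell\le L$, let $h_\ell(\boldsymbol u)=4^{-\ell}(\|\boldsymbol u-\boldsymbol c_\ell\|_\infty-2s_{\ell+1})$. Define

$$F(\boldsymbol x)=\max\{P(\boldsymbol x),\lambda h_0(\boldsymbol u),\dots,\lambda h_L(\boldsymbol u)\},$$

$$f(\boldsymbol x)=\frac1{3\sqrt n}\Big(F(\boldsymbol x)+\frac1{8J}\sum_{j=1}^J(y_j+y'_j)\Big). \tag{8}$$

Expand $F$ as a maximum of affine pieces, and fix an order of their labels. The oracle differentiates the first active piece. The returned gradient has $L_1$ norm at most $(1+\sqrt n+1/4)/(3\sqrt n)\le1$, so Assumption 1 holds.

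The linear term inside the parentheses in (8) has absolute value at most $P/4$. Hence $f\ge F/(4\sqrt n)\ge0$. By (7), the point $(\boldsymbol c_L,\boldsymbol A\boldsymbol c_L,-\boldsymbol A\boldsymbol c_L)$ is feasible and has loss zero. Thus $f^*=0$.

For $0\le\ell\le L$, define

$$\mathcal Z_\ell=\{\boldsymbol x\in\mathcal X:\ \|\boldsymbol u-\boldsymbol c_\ell\|_\infty\le4s_{\ell+1},\ P(\boldsymbol x)\le6\lambda s_{\ell+1}\}.$$

These sets are nested, because $4s_{\ell+1}+s_\ell\le4s_\ell$.

**Lemma 4.** *Outside $\mathcal Z_\ell$, no piece of any $h_k$ with $k>\ell$ is active, so the oracle answer depends only on $\boldsymbol\theta_1,\dots,\boldsymbol\theta_\ell$. Every $\delta$-optimal point lies in $\mathcal Z_L$.*

*Proof.* Let $\boldsymbol x\notin\mathcal Z_\ell$, $k>\ell$ and $a=\|\boldsymbol u-\boldsymbol c_\ell\|_\infty$. If $a>4s_{\ell+1}$, then (7) gives

$$h_k(\boldsymbol u)\le4^{-\ell-1}(a+2s_{\ell+1})<4^{-\ell}(a-2s_{\ell+1})=h_\ell(\boldsymbol u).$$

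Otherwise $\lambda h_k(\boldsymbol u)\le6\lambda s_{\ell+1}<P(\boldsymbol x)$. This proves the first claim.

Outside $\mathcal Z_L$ we have $F>2\lambda4^{-L}s_{L+1}$. Hence $f>128^{-L}/(4n^3)\ge\delta$ there. ∎

### The Cost of Moving

The next lemma shows that $W$ iterations can make only $O(H)$ substantially different queries to a hidden level. It also holds if some of the $h_k$ are omitted from (8).

**Lemma 5.** *Fix $1\le\ell\le L$ and a window of at most $W$ consecutive iterations of (2). Call an iterate live if it lies in $\mathcal Z_{\ell-1}$. At most $2H+1$ live iterates can be marked as anchors, each at the time it appears, so that the $\boldsymbol u$-part of every other live iterate in the window is within $L_\infty$ distance $s_\ell/n$ of that of an earlier anchor.*

*Proof.* Write $s=s_\ell$, and let the window start at $t_0$. Let $t_1$ be its first live time at or after $t_0+H$. Let $t_2$ be its first live time at or after $t_1+H$. Mark all live iterates up to and including $t_2$, or all of them if $t_2$ does not exist. This marks at most $2H+1$ iterates. It remains to treat a live time $t_3>t_2$.

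Let $S$ be the set of $j$ such that the oracle selects a piece of $P$ involving $y_j$ or $y'_j$ during the window. Then $|S|\le W$. Fix $j\notin S$. Let $z_t$ denote either $y_{t,j}$ or $y'_{t,j}$, and put $v_t=z_{t+1}-z_t$.

Throughout the window, the returned derivative in this coordinate equals $1/(24J\sqrt n)$. At each time $t\ge t_0+H$ in the window, the corresponding entry of $\boldsymbol m_t$ is therefore at least

$$\frac{1-\rho}{24J\sqrt n}-\frac{\rho^H}{1-\rho}\ge(1-\rho)\Big(\frac1{24J\sqrt n}-d^{-3}\Big)\ge0.$$

The step-size term cannot increase this coordinate, and clipping only shortens a displacement. So at these times

$$v_t^+\le\rho\,v_{t-1}^+. \tag{9}$$

We claim that $z_{t_3}-z_{t_2}\le\lambda s$. If $v_{t_2-1}\le0$, then (9) makes all later displacements in the window non-positive, and the claim follows.

Otherwise (9) forces $v_{t_1},\dots,v_{t_2-1}$ to be positive. Since $t_1$ and $t_2$ are both live,

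$$v_{t_1}\le z_{t_2}-z_{t_1}\le8\sqrt n\,s+12\lambda s\le20\sqrt n\,s.$$

Applying (9) again and using $d\ge5n$ gives

$$z_{t_3}-z_{t_2}\le20\sqrt n\,s\,\frac{\rho^H}{1-\rho}\le20\sqrt n\,s\,d^{-3}\le\lambda s.$$

Apply the claim to both $y_j$ and $y'_j$. Since $P\le6\lambda s$ at times $t_2$ and $t_3$, we obtain

$$|(\boldsymbol A(\boldsymbol u_{t_3}-\boldsymbol u_{t_2}))_j|\le13\lambda s\qquad(j\notin S).$$

By (6), $\|\boldsymbol u_{t_3}-\boldsymbol u_{t_2}\|_\infty\le52s/(\kappa n^{3/2})\le s/n$. ∎

### The Cost of One Level

Fix the internal randomness of the method. Append its output to the queried points $\boldsymbol x_1,\dots,\boldsymbol x_T$ as point number $T+1$. Let $T_\ell$ be the first index at which this sequence lies in $\mathcal Z_\ell$, or $\infty$ if there is none. Put

$$K=\lfloor n/1000\rfloor,\qquad Q=W\Big\lfloor\frac K{2H+1}\Big\rfloor=\Omega(dn/H).$$

Call level $\ell$ *short* if $T_{\ell-1}<\infty$ and $T_\ell<T_{\ell-1}+Q$.

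**Lemma 6.** *Each level $1\le\ell\le L$ is short with probability at most $1/8$.*

*Proof.* Condition on $\boldsymbol\theta_1,\dots,\boldsymbol\theta_{\ell-1}$. By Lemma 4, this determines $T_{\ell-1}$ and the sequence up to that index. Assume that $T_{\ell-1}$ is finite.

Run the method on the loss with $h_{\ell+1},\dots,h_L$ omitted. This run has the same points as the true run, up to and including the first point in $\mathcal Z_\ell$. Consider its at most $Q$ points starting at index $T_{\ell-1}$. Split the queried points among them into windows of length $W$. Lemma 5 marks at most $K$ anchors. If the output is among the points considered, mark it as one further anchor.

Write $s=s_\ell$. If the level is short, some anchor satisfies

$$\|\boldsymbol u-\boldsymbol c_\ell\|_\infty\le s/8+s/n. \tag{10}$$

*Simulation by probes.* Coordinate $i$ of $\boldsymbol c_\ell$ occupies one of the $n$ slots $c_{\ell-1,i}+sk/n$, $1\le k\le n$. A probe asks whether one slot is occupied. We never probe a slot twice, and never probe a coordinate whose occupied slot has been found.

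At each queried anchor $\boldsymbol u$, give each slot of coordinate $i$ its distance from $u_i$, and proceed in two phases.

1. Go through all slots in decreasing order of distance, probing where needed, until an occupied slot is met. Its distance is $a=\|\boldsymbol u-\boldsymbol c_\ell\|_\infty$.
2. Probe the remaining slots whose distance lies in $[a-2s/n,a]$.

Afterwards we know every coordinate of $\boldsymbol c_\ell$ that can attain $\|\boldsymbol u'-\boldsymbol c_\ell\|_\infty$ when $\|\boldsymbol u'-\boldsymbol u\|_\infty\le s/n$. The probes therefore determine the oracle answers at all live iterates. The answers at other iterates do not depend on $\boldsymbol\theta_\ell$.

Consequently, each new point is a function of the previous probe results. Given those results, the coordinates not yet found are independent and uniform on their unprobed slots.

*Number of probes.* Each probe succeeds with conditional probability at least $1/n$, so the first phase uses at most $n$ probes in expectation. The second phase uses at most six probes per coordinate. The expected total is at most $7nK$.

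*Remaining uncertainty.* Call a coordinate *exposed* once it has been found or has received at least $n/2$ probes. A probe of an unexposed coordinate succeeds with conditional probability at most $2/n$. Also, the number of coordinates with at least $n/2$ probes is at most $2/n$ times the number of probes. The expected number of exposed coordinates is thus at most

$$\frac4n\cdot7nK\le0.028\,n.$$

By Markov's inequality, more than $n/2$ coordinates are ever exposed with probability at most $0.056$.

Suppose that at most $n/2$ coordinates are exposed when an anchor appears. In each coordinate, at most $n/4+3$ slots are compatible with (10). An unexposed coordinate is uniform on more than $n/2$ slots, so it is compatible with probability at most $3/4$ when $n\ge24$. Hence (10) has conditional probability at most $(3/4)^{n/2}$.

A union bound over the anchors shows that the level is short with probability at most $0.056+(K+1)(3/4)^{n/2}\le1/8$. ∎

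### Proof of Theorem 2

We have $QL/2=\Omega(dq\log(1/\delta)/H)$, so $T<QL/2$ when $c$ is small enough.

If the output is $\delta$-optimal, Lemma 4 gives $T_L\le T+1$. Then $\sum_{\ell=1}^L(T_\ell-T_{\ell-1})\le T<QL/2$, and more than half of the levels are short. By Lemma 6, the expected number of short levels is at most $L/8$. Markov's inequality bounds the probability of success by $1/4$.

This holds for every value of the method's internal randomness. Averaging over that randomness shows that some fixed choice of $\boldsymbol\theta_1,\dots,\boldsymbol\theta_L$ has success probability at most $1/4$. ∎

### Proof of Corollary 2

*Upper bound.* At a non-cutting iteration, some block $I$ satisfies $\langle\boldsymbol g_I,\boldsymbol r_I\rangle>0$. Use the positive semidefinite matrix $\boldsymbol r_I\boldsymbol r_I^\top/\langle\boldsymbol g_I,\boldsymbol r_I\rangle$ on this block and zero elsewhere. The block lands on its target value and stays there. At cutting iterations use $\boldsymbol D_t=\boldsymbol 0$. Each target then has at most $d/b$ non-cutting iterations, and the proof of Theorem 1 gives $O(d^2b^{-1}\log(1/\delta))$.

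*Lower bound.* Use (8) with $q=d$ and without its linear term. Lemma 4 still holds. Each gradient is now supported on $\boldsymbol u$ and on at most one coordinate of $(\boldsymbol y,\boldsymbol y')$.

A block with zero gradient does not move, and at most one block meets both $\boldsymbol u$ and $(\boldsymbol y,\boldsymbol y')$. Hence, in a window of $\lfloor W/b\rfloor-1$ iterations, at most $W$ coordinates of $(\boldsymbol y,\boldsymbol y')$ move. By (6), the $\boldsymbol u$-parts of all live iterates in the window are within $48\sqrt n\lambda s_\ell/\kappa\le s_\ell/n$ of the first one.

One anchor thus suffices for each window of length $\max\{1,\lfloor W/b\rfloor-1\}=\Omega(d/b)$. Lemma 6 and the proof of Theorem 2 now apply with $Q$ equal to $K$ times this length. They give the bound $\Omega(d^2b^{-1}\log(1/\delta))$. ∎
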